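# Identifiability of Frailty Models for Paired Competing Risks Data: Non-parametric Hazards and Arbitrary Dependence between Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frailty models for paired failure times with competing risks are usually made identifiable by fixing both the family of the frailty distribution and its pattern of dependence. We remove both restrictions, using no covariates and arbitrarily short follow-up. For generic non-parametric baseline hazards and an arbitrary frailty distribution, we prove that the joint law of all latent failure times is identifiable if and only if no set of causes is separable. A companion result covers Weibull hazards. We then consider sums of Gamma factors whose number, shapes and loadings are unknown. Here the hazards and the frailty distribution are generically identifiable if and only if every cause is linked to the other individual by a chain of correlations. Identifiability of the four Gamma models of Ghosh, Dewanji and Das (2024a) follows, for all hazards and with finite follow-up.

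## 1. Introduction

When two related individuals can each fail from several causes, dependence arises both between the individuals and between the causes. A frailty model describes both kinds by multiplying each cause-specific hazard by a random factor. See Gorfine and Hsu (2011), and Eriksson and Scheike (2015) for frailties built from sums of Gamma variables. Data on single individuals cannot reveal the dependence between causes (Tsiatis, 1975), so it is natural to ask what pairs reveal.

Most positive results on dependent competing risks use covariates. This includes Heckman and Honoré (1989) and the recent work of Akhmedov (2026) and Tedesco (2026) on Archimedean dependence. Honoré (1993) and Iachine (2004) study pairs with a single cause. Abbring and van den Berg (2003) treat repeated competing risks spells with an unspecified frailty distribution, but the frailty vector must be the same in both spells.

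The closest work is that of Ghosh, Dewanji and Das (2024a). They show by rescaling that the fully non-parametric model is not identifiable. They then state identifiability theorems for the shared, correlated, shared cause-specific and correlated cause-specific Gamma models. In each of these, the frailties of one individual are known in advance to be either all equal or all independent. Ghosh et al. (2024b) restrict the hazards instead; see also Ghosh (2026).

In this paper the joint distribution of the frailties is arbitrary. Our main result, Theorem 4.1, gives for generic hazards a necessary and sufficient condition under which the data determine the whole joint law of the latent failure times. Under this condition, only the one-dimensional frailty marginals remain ambiguous. The proof treats the hazards as inputs of an analytic control system. The idea that generic inputs expose all identities of such a system is due to Sussmann (1979) and Sontag and Wang (2008).

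Section 2 describes the model, and Section 3 constructs non-identifiable models that show the limits of any positive result. Section 4 treats arbitrary frailty. Section 5 treats light-tailed frailty when the true hazards are Weibull. Section 6 treats Gamma factor models and recovers the four theorems of Ghosh et al. (2024a). Section 7 contains some remarks.

## 2. Modeling

Let $T_1,T_2$ be the failure times of a pair, with causes $J_1\in\{1,\dots,L_1\}$ and $J_2\in\{1,\dots,L_2\}$. Let $X=(X_1,\dots,X_{L_1})$ and $Y=(Y_1,\dots,Y_{L_2})$ be frailty vectors with strictly positive components. Given $(X,Y)$, the individuals are independent, with cause-specific hazards
$$X_i\,h_i(s)\qquad\text{and}\qquad Y_j\,k_j(t).\tag{1}$$
The individuals are followed up to fixed times $\tau_1,\tau_2\in(0,\infty]$. We assume that $H_i(s)=\int_0^sh_i$ and $K_j(t)=\int_0^tk_j$ are finite and strictly increasing on $[0,\tau_1)$ and $[0,\tau_2)$, respectively.

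A *model* is a triple $(\phi,H,K)$, where $H=(H_i)$, $K=(K_j)$ and
$$\phi(x,y)=E\exp(-x\cdot X-y\cdot Y).$$
Write $\partial_i=\partial/\partial x_i$ and $Q=(0,\infty)^{L_1}$. For every $y\ge0$, the function $\phi(\cdot,y)$ is real analytic on $Q$, has $\partial_i\phi<0$, and tends to zero as any $x_i\to\infty$. Every statement about the first individual has a counterpart for the second. Objects belonging to a competing model carry a tilde.

**Definition 1.** Two models are *equivalent* if they give the same law to the times and causes observed during follow-up.

With unlimited follow-up and finite failure times, this is the equality of joint sub-distribution functions used by Ghosh et al. (2024a).

**Lemma 2.1.** *(a) Equivalent models satisfy, for $0<s<\tau_1$ and $0\le t<\tau_2$,*
$$\phi(H(s),K(t))=\tilde\phi(\tilde H(s),\tilde K(t)),\tag{2}$$
$$\tilde h_i=w_ih_i\ \text{ a.e.},\qquad w_i(s)=\frac{\partial_i\phi(H(s),0)}{\partial_i\tilde\phi(\tilde H(s),0)},\tag{3}$$
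$$\partial_i\phi(H(s),K(t))=w_i(s)\,\partial_i\tilde\phi(\tilde H(s),\tilde K(t)).\tag{4}$$

*(b) Two models are equivalent if $\tilde K=K$, $\tilde\phi(0,\cdot)=\phi(0,\cdot)$, and $h_i\,\partial_i\phi(H,y)=\tilde h_i\,\partial_i\tilde\phi(\tilde H,y)$ a.e. for all $i$ and $y\geq 0$.*

*Proof.* (a) Both sides of (2) equal $P(T_1>s,T_2>t)$. Also,
$$P(T_1\le s,J_1=i,T_2>t)=-\int_0^sh_i(u)\,\partial_i\phi(H(u),K(t))\,du,$$
so the integrands of the two models agree a.e. Taking $t=0$ gives (3). Hence (4) holds at almost every $s$ with $h_i(s)>0$. These points are dense, and (4) follows by continuity.

(b) The models give the same values to $Ee^{-y\cdot Y}$ and $E[e^{-y\cdot Y};T_1\le s,J_1=i]$. So they give the same joint law to $Y$ and the record of the first individual. The second record is generated from $Y$ by the same rule in both. ∎

Model (1) arises by giving each cause a latent failure time and observing the smallest one in each individual. Given the frailties, these times are independent with hazards (1). The *latent law* is their joint survival function during follow-up,
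$$\phi\big(H_1(s_1),\dots,H_{L_1}(s_{L_1}),K_1(t_1),\dots,K_{L_2}(t_{L_2})\big),\qquad s_i<\tau_1,\ t_j<\tau_2 .$$
It contains all net survival functions and all dependence between causes.

**Lemma 2.2.** *Two models have the same latent law if and only if there are increasing homeomorphisms $f_i,g_j$ of $[0,\infty)$ such that, with $f=(f_i)$ and $g=(g_j)$ acting coordinatewise,*
$$\tilde H=f(H),\qquad \tilde K=g(K),\qquad \phi(x,y)=\tilde\phi(f(x),g(y))\quad\text{for all }x,y\geq 0.\tag{5}$$
*If they also have the same one-dimensional frailty marginals, the two models coincide.*

*Proof.* Sufficiency is clear. Conversely, let $\phi_i$ be the Laplace transform of $X_i$, put $f_i=\tilde\phi_i^{-1}\circ\phi_i$, and define $g_j$ likewise. Setting all times but one to zero gives the first two identities. The third then holds on an open box, and hence everywhere by analyticity and continuity. Equal marginals make $f$ and $g$ the identity. ∎

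Our condition on the hazards says that none of them is generated from the others by an analytic differential equation.

**Definition 2.** $H$ is *free* on an open interval $U\subset(0,\tau_1)$ if there is no index $i$ and no subinterval of $U$ on which $H_i$ is a coordinate of an absolutely continuous solution of a system
$$z'=\sum_{j\ne i}A_j(z)\,h_j\quad\text{a.e.},\tag{6}$$
with the $A_j$ real analytic vector fields on an open subset of some $\mathbb R^n$. A model has *free hazards* if each of $H$ and $K$ is free on some interval, however short.

**Proposition 2.3.**

*(a) If $L_1=1$, every $H$ is free.*

*(b) If $L_1=2$, $H$ is free on $U$ if and only if $H_2\circ H_1^{-1}$ is nowhere analytic on $H_1(U)$.*

*(c) Let $\bar U\subset(0,\tau_1)$ be compact and $0\le r\le\infty$. For any $L_1$, the vectors $h$ for which $H$ is not free on $U$ form a meagre subset of the Baire space of positive $C^r$ hazard vectors on $\bar U$.*

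*Proof.* (a) Here (6) would make $H_1$ constant.

(b) A solution of $z'=A(z)h_1$ is locally $\zeta\circ H_1$, where $\zeta$ is an analytic solution of $\zeta'=A(\zeta)$. Conversely, if $H_2$ is an analytic function of $H_1$, then $z=(H_1,H_2)$ solves such a system. Exchanging the indices gives nothing new, since a strictly increasing analytic function has an analytic inverse on a subinterval.

(c) Fix $i,n,N$ and rational points $a<b$ of $U$. Let $\mathcal B$ be the set of $h$ for which (6) has a real solution on $[a,b]$ with $|z|_\infty\le1/N$ and $z_1'=h_i$, where the $A_j$ extend holomorphically, with bound $N$, to $\{z\in\mathbb C^n:|z|_\infty<2/N\}$. Translating $z$ and shrinking the interval shows that every non-free $h$ lies in one of these countably many sets. Each $\mathcal B$ is closed, by the theorems of Montel and Arzelà–Ascoli.

Any non-empty open set contains a smooth $h$. Keep its components $h_j$, $j\ne i$, fixed. By Cauchy's estimates and differentiation of (6), membership in $\mathcal B$ then imposes a fixed bound on each derivative of the $i$th component on $[a,b]$. For a large fixed $q$ and all small $\varepsilon$, replacing $h_i$ by $h_i+\varepsilon^{q+1}\sin(s/\varepsilon)$ stays in the open set, while the derivative of order $q+2$ becomes unbounded. So $\mathcal B$ has empty interior. ∎

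Part (c) is a version of the genericity of universal inputs mentioned in Section 1.

## 3. Non-identifiable models

There are three obstacles to identifiability. The first comes from the standard device of subordination. Let $b$ be a Bernstein function with $b(0)=0$, $b'(0)=1$ and $b(\infty)=\infty$. There is a subordinator $\xi$, which we take independent of $(X,Y)$, with $Ee^{-r\xi(v)}=e^{-vb(r)}$ (Schilling et al., 2012, Chapter 5).

**Proposition 3.1.** *Every model is equivalent to a different model with the same frailty means.*

*Proof.* Take $b$ non-linear. Replace $X_1$ by $\xi(X_1)$, which is positive and has the same mean, and replace $H_1$ by $b^{-1}\circ H_1$. The new transform is $\phi(b(x_1),x_2,\dots,y)$, so the latent law is unchanged. ∎

For example, $b(r)=\kappa\{(1+r/\tilde\kappa)^{\tilde\kappa/\kappa}-1\}$ with $\tilde\kappa<\kappa$ turns a mean-one Gamma marginal of variance $1/\kappa$ into one of variance $1/\tilde\kappa$. So for unrestricted frailty, the best possible conclusion is that equivalent models are related by (5).

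The second obstacle is separability in the sense of Leontief (1947).

**Definition 3.** A set $I$ of two or more causes of the first individual is *separable* if $\partial_i\phi/\partial_j\phi$ depends only on $x_I=(x_l)_{l\in I}$ for all $i,j\in I$. The definition for the second individual is the same. The frailty is *non-separable* if neither individual has a separable set.

Causes with a common frailty form a separable set. So do causes whose frailties are jointly independent of all the others.

With finite means, the frailty is non-separable whenever no two of the variables $E(X_i\mid Y)$ are proportional and no two of the $E(Y_j\mid X)$ are. Indeed, letting $x\to0$ in Definition 3 makes $E(X_ie^{-y\cdot Y})/E(X_je^{-y\cdot Y})$ constant in $y$.

**Proposition 3.2.** *A model with a separable set is equivalent to a model with a different latent law.*

*Proof.* Let $I$ be separable with $1,2\in I$, and let $v$ denote the arguments of $\phi$ other than $x_I$. With $e_1$ the first unit vector, put
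$$q(x_I)=\phi_1^{-1}(\phi(x_I,0)),\qquad F(r,v)=\phi(re_1,v).$$
By separability, the gradient of $\phi(\cdot,v)$ is parallel to that of $q$. Each level set of $q$ in the open orthant is a connected hypersurface, being a radial graph over the open simplex. So $\phi(\cdot,v)$ is a function of $q$. Letting $x_I\to re_1$ identifies this function:
$$\phi(x_I,v)=F(q(x_I),v).$$

For $b$ as above, replace every $X_i$, $i\in I$, by $\xi(X_1)$. The new transform is $F(b(\sum_{i\in I}x_i),v)$. Put
$$\Lambda=b^{-1}(q(H_I)),\qquad \tilde h_i=h_i\,\partial_iq(H_I)/b'(\Lambda)\quad(i\in I),$$
and leave the other hazards unchanged. Then $\sum_{i\in I}\tilde H_i=\Lambda$, and Lemma 2.1(b) shows that the new model is equivalent to the original one.

Carry this out once with $b(r)=r$ and once with a non-linear $b$. If the two results had the same latent law, (5) would give $b^{-1}(x_1+x_2)=f_1(x_1)+f_2(x_2)$, making $b$ linear. So at least one of them has a latent law different from the original. ∎

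The third obstacle shows that some condition on the hazards is needed.

**Proposition 3.3.** *Suppose that $P(H(s))\equiv0$ for a non-zero polynomial $P$, and that $(X,Y)$ has a density bounded away from zero on some ball. Then a compactly supported perturbation of the density gives an equivalent model with a different latent law.*

*Proof.* Let $\chi\ne0$ be smooth with compact support in the ball, and let $\hat\chi$ be its Laplace transform. Then $x_1y_1P(x)^2\hat\chi(x,y)$ is the transform of a linear combination of derivatives of $\chi$, with integral zero. So, for small $\delta>0$,
$$\tilde\phi=\phi+\delta\,x_1y_1P(x)^2\hat\chi$$
is the transform of a probability density. By Lemma 2.1(b), $(\tilde\phi,H,K)$ is equivalent to $(\phi,H,K)$. The marginals agree but $\tilde\phi\neq\phi$, so the latent laws differ by Lemma 2.2. ∎

## 4. Arbitrary frailty model

In this section no parametric form, factor structure or moment condition is imposed on either frailty distribution. The hazards of the competing model need not be free.

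**Definition 4.** A model has an *identifiable latent law* if every equivalent model has the same latent law.

**Theorem 4.1.** *A model with free hazards has an identifiable latent law if and only if its frailty is non-separable. In that case the equivalent models are exactly those satisfying (5). In particular, if the one-dimensional frailty marginals are specified, then all baseline hazards and the joint distribution of $(X,Y)$ are identifiable.*

The proof uses four lemmas. Fix two equivalent models. Suppose that $H$ is free on $U$ and that $K$ is free on some interval. On $Q$, put
$$p=\phi(\cdot,0),\qquad p_i=\partial_ip,\qquad V_i=\frac1{p_i}\,\partial_i,\qquad \alpha_{ij}=\frac{\partial_i\partial_jp}{p_ip_j}\quad(i\ne j).$$
Since $V_iV_ju=\partial_i\partial_ju/(p_ip_j)-\alpha_{ij}V_ju$, we have
$$V_iV_j-V_jV_i=\alpha_{ij}\,(V_i-V_j).\tag{7}$$
The function $p\,\alpha_{ij}$ is the cross ratio (Oakes, 1989) of two latent times of the same individual. Identity (7) is what connects it to the data.

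For analytic functions $u,\tilde u$ on $Q$, write $u\approx\tilde u$ if $u(H(s))=\tilde u(\tilde H(s))$ for all $s\in U$. By (2),
$$\phi(\cdot,K(t))\approx\tilde\phi(\cdot,\tilde K(t))\qquad(0\le t<\tau_2),\tag{8}$$
and in particular $p\approx\tilde p$.

**Lemma 4.2.** *(a) If $u\approx\tilde u$, then $V_iu\approx\tilde V_i\tilde u$ for every $i$.*

*(b) An analytic function on $Q$ that vanishes on $H(U')$, for a subinterval $U'\subset U$, is zero.*

*Proof.* (a) By (3), $z=(H,\tilde H)$ satisfies $z'=\sum_jD_j(z)h_j$, where
$$D_j=\frac{\partial}{\partial x_j}+\frac{p_j(x)}{\tilde p_j(\tilde x)}\,\frac{\partial}{\partial\tilde x_j}$$
is an analytic vector field on $Q\times Q$. Differentiating $u(H)=\tilde u(\tilde H)$ gives $\sum_jc_j(z)h_j=0$ a.e. on $U$, with
$$c_j(x,\tilde x)=p_j(x)\{V_ju(x)-\tilde V_j\tilde u(\tilde x)\}.$$
If $c_i(z(s))\ne0$ for some $s\in U$, then near $s$ we can eliminate $h_i$ and obtain
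$$z'=\sum_{j\ne i}\Big(D_j-\frac{c_j}{c_i}D_i\Big)(z)\,h_j .$$
This contradicts freeness.

(b) Apply (a) repeatedly on $U'$, with $\tilde u=0$. All the functions $V_{i_1}\cdots V_{i_n}u$ vanish at a point of $H(U')$. By induction on the order, so do all partial derivatives of $u$. ∎

Write $i\sim j$ if $V_iu=V_ju$ on $Q$ for every pair $u\approx\tilde u$. This is an equivalence relation on the causes of the first individual.

**Lemma 4.3.** *(a) If $i\not\sim j$, then $\alpha_{ij}\approx\tilde\alpha_{ij}$.*

*(b) Every class of $\sim$ with two or more elements is separable.*

*Proof.* (a) Choose $u\approx\tilde u$ with $v=(V_i-V_j)u\not\equiv0$, and put $\tilde v=(\tilde V_i-\tilde V_j)\tilde u$. Lemma 4.2(a) and (7) give
$$v\approx\tilde v,\qquad \alpha_{ij}v\approx\tilde\alpha_{ij}\tilde v.$$
By Lemma 4.2(b), $v(H(s))\ne0$ on a dense subset of $U$. Divide there and use continuity.

(b) Let $i\ne j$ lie in the class and let $l$ lie outside it. Choose $u\approx\tilde u$ with $(V_i-V_l)u\not\equiv0$. Since $V_lu\approx\tilde V_l\tilde u$, we have $V_iV_lu=V_jV_lu$. Also $V_iu=V_ju$, so $V_lV_iu=V_lV_ju$. By (7),
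$$(\alpha_{il}-\alpha_{jl})(V_i-V_l)u=0.$$
Analyticity gives $\alpha_{il}=\alpha_{jl}$, and therefore
$$\partial_l\log(p_i/p_j)=p_l(\alpha_{il}-\alpha_{jl})=0.$$
Thus $p_i/p_j$ depends only on the variables of the class.

By (8) and $i\sim j$, the function $p_j(x)\partial_i\phi(x,y)-p_i(x)\partial_j\phi(x,y)$ vanishes at $y=K(t)$, for all $x$ and $t$. By Lemma 4.2(b) for the second individual, it vanishes for all $y$. Hence $\partial_i\phi/\partial_j\phi=p_i/p_j$, and the class is separable. ∎

We now construct the maps in (5). Fix $s_0\in(0,\tau_1)$ and put $x^0=H(s_0)$, $\tilde x^0=\tilde H(s_0)$. Let $\pi_i(r)$ be the value of $p$ when the $i$th coordinate of $x^0$ is replaced by $r$. Define $\tilde\pi_i$ from $\tilde p$ and $\tilde x^0$ in the same way. Both functions decrease strictly to zero, and $p(x^0)=\tilde p(\tilde x^0)$. Hence
$$f_i=\tilde\pi_i^{-1}\circ\pi_i:(d_i,\infty)\to(\tilde d_i,\infty)\tag{9}$$
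is an increasing analytic diffeomorphism, for some $d_i,\tilde d_i\geq 0$ with $\min(d_i,\tilde d_i)=0$, and $f_i(x_i^0)=\tilde x_i^0$. Put $B=\prod_i(d_i,\infty)$.

**Lemma 4.4.** *Let $s_0\in U$, and let $R$ be a set of causes, no two in the same class. If $u\approx\tilde u$, then $u=\tilde u\circ f$ on the slice*
$$B_R=\{x\in B:x_l=x_l^0\text{ for }l\notin R\}.$$

*Proof.* All indices below lie in $R$. Put $\hat p=\tilde p\circ f$, and form $\hat V_i$ and $\hat\alpha_{ij}$ from $\hat p$. Since $f$ acts coordinatewise,
$$\hat V_i(\tilde u\circ f)=(\tilde V_i\tilde u)\circ f,\qquad \hat\alpha_{ij}=\tilde\alpha_{ij}\circ f.$$
Lemmas 4.3(a) and 4.2(a) therefore give, for $i\ne j$ and $n\ge0$,
$$V_{i_1}\cdots V_{i_n}\alpha_{ij}(x^0)=\hat V_{i_1}\cdots\hat V_{i_n}\hat\alpha_{ij}(x^0).\tag{10}$$
The left side equals
$$\frac{\partial_{i_1}\cdots\partial_{i_n}\partial_i\partial_jp}{p_{i_1}\cdots p_{i_n}p_ip_j}(x^0)$$
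plus an expression in derivatives of $p$ of order at most $n+1$, with only first derivatives in the denominators. The right side is the same expression in $\hat p$.

By (9), $p$ and $\hat p$ agree on the coordinate lines through $x^0$. So their unmixed derivatives agree at $x^0$. If all derivatives up to order $n+1$ agree, (10) shows that the mixed derivatives of order $n+2$ agree. By induction and analyticity, $p=\hat p$ on $B_R$.

It follows that $V_i=\hat V_i$ on $B_R$. Lemma 4.2(a) now gives $V_{i_1}\cdots V_{i_n}(u-\tilde u\circ f)(x^0)=0$ for every sequence of indices. Hence $u=\tilde u\circ f$ on $B_R$. ∎

The last lemma passes from one time point to the whole follow-up period. It does not use freeness.

**Lemma 4.5.** *If $p=\tilde p\circ f$ on $B$, then $d_i=\tilde d_i=0$ for all $i$, and $\tilde H=f(H)$ on $(0,\tau_1)$.*

*Proof.* The set of $s$ with $H(s)\in B$ is an interval $(s_1,\tau_1)$ containing $s_0$. Differentiating the hypothesis gives $f_i'(x_i)=p_i(x)/\tilde p_i(f(x))$. By this and (3), both $f(H)$ and $\tilde H$ solve
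$$z_i'=h_i(s)\,p_i(H(s))/\tilde p_i(z),\qquad i=1,\dots,L_1,$$
on that interval. They agree at $s_0$. The right side is locally Lipschitz in $z\in Q$, with a locally integrable constant, so they agree throughout.

If $s_1>0$, then $H_i(s_1)=d_i$ for some $i$, and so $\tilde H_i(s_1)=\tilde d_i$. Both numbers would be positive, which is impossible. Hence $s_1=0$. Letting $s\downarrow0$ in $H_i(s)>d_i$ and $\tilde H_i(s)>\tilde d_i$ finishes the proof. ∎

*Proof of Theorem 4.1.* Necessity is Proposition 3.2. Suppose that the frailty is non-separable. By Lemma 4.3(b), all classes of both individuals are singletons. The rest of the proof uses only this fact and freeness.

Apply Lemma 4.4 to (8), with $R$ the set of all causes of the first individual, and then apply Lemma 4.5. This gives $\tilde H=f(H)$ and
$$\phi(x,K(t))=\tilde\phi(f(x),\tilde K(t)),\qquad x\in Q,\ 0\le t<\tau_2,\tag{11}$$
where each $f_i$ extends to a homeomorphism of $[0,\infty)$. In the same way, $\tilde K=g(K)$.

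For fixed $x\in Q$, the analytic function $y\mapsto\phi(x,y)-\tilde\phi(f(x),g(y))$ vanishes along $K$ by (11). By Lemma 4.2(b) for the second individual, it is zero. This proves (5), and the remaining claims follow from Lemma 2.2. ∎

## 5. Light-tailed frailty model

With two or more causes, analytic hazards are not free. Weibull hazards can still be treated through their behaviour at time zero. Call a frailty *light-tailed* if its moment generating function is finite near the origin, so that $\phi$ is analytic there. The competing hazards remain non-parametric.

**Theorem 5.1.** *Let $H_i(s)=\lambda_is^{\beta_i}$ and $K_j(t)=\mu_jt^{\gamma_j}$, and let the frailty be light-tailed. Suppose that the variables $E(X_i\mid Y)$ are linearly independent, and that so are the $E(Y_j\mid X)$.*

*If the $\beta_i$ are linearly independent over $\mathbb Q$, and so are the $\gamma_j$, then every equivalent light-tailed model has the same latent law. If $(X,Y)$ has a density bounded away from zero on some ball, this condition on the shapes is also necessary.*

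The assumption on the conditional means holds, for example, when $L_1=L_2$ and $E(XY^{\mathsf T})$ is non-singular.

*Proof.* A rational relation between the shapes gives a binomial relation between the cumulative hazards. So necessity follows from Proposition 3.3.

For sufficiency, first note that a convergent power series at $0$ that vanishes along $H$ is zero. Indeed, its monomials become distinct powers of $s$, and the lowest power present dominates as $s\downarrow0$. The same holds for $K$.

The functions $y\mapsto\partial_i\phi(0,y)=-E\{E(X_i\mid Y)e^{-y\cdot Y}\}$ are linearly independent, and hence so are their restrictions to $K$. We can therefore choose $t_1,\dots,t_{L_1}$ such that
$$\Phi(x)=\big(\phi(x,K(t_a))\big)_{a=1}^{L_1}$$
has a non-singular derivative at $0$. Define $\tilde\Phi$ using the same times. By (2) and (4),
$$\Phi(H(s))=\tilde\Phi(\tilde H(s)),\qquad D\Phi(H(s))=D\tilde\Phi(\tilde H(s))\operatorname{diag}(w_i(s)).$$
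These identities extend to $s=0$ by continuity, so $D\tilde\Phi(0)$ is non-singular.

The map $F=\tilde\Phi^{-1}\circ\Phi$ is thus analytic on a small cube about $0$. For small $s$, we have $\tilde H(s)=F(H(s))$ and $DF(H(s))=\operatorname{diag}(w_i(s))$. The off-diagonal entries of $DF$ vanish along $H$, and hence identically. So $F$ acts coordinatewise. For each $t$, the function $\phi(x,K(t))-\tilde\phi(F(x),\tilde K(t))$ also vanishes along $H$, and hence on the cube.

Take $s_0$ small. The case $t=0$ shows that $F$ coincides near $x^0$ with the map $f$ of (9). Analytic continuation to $B$ and Lemma 4.5 give $\tilde H=f(H)$ and (11). Likewise $\tilde K=g(K)$, where $g$ extends analytically to a neighbourhood of $0$. For $x\in Q$, the function $y\mapsto\phi(x,y)-\tilde\phi(f(x),g(y))$ is analytic at $0$ and vanishes along $K$. So it is zero, which proves (5). ∎

## 6. Gamma factor frailty model

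We now give a class in which the ambiguity (5) also disappears. A *Gamma factor frailty* is
$$(X,Y)=\sum_{m=1}^Ma_mZ_m,\qquad \sum_{m=1}^M\kappa_ma_m=(1,\dots,1),$$
where the $Z_m\sim\text{Gamma}(\kappa_m,1)$ are independent and the $a_m$ are distinct non-zero vectors in $[0,\infty)^{L_1+L_2}$. The number $M$, the shapes and the loadings, including their pattern of zeros, are all unknown. The class contains the four models of Ghosh et al. (2024a), and it allows factors shared by any set of causes.

With $z=(x,y)$, we have $\phi(z)=\prod_m(1+a_m\cdot z)^{-\kappa_m}$. For a cause $c$ of either individual, put
$$G_c(z)=-\frac{\partial\log\phi}{\partial z_c}=\sum_m\frac{\kappa_ma_{mc}}{1+a_m\cdot z}.$$
The polar hyperplanes and residues of these rational functions show that $\phi$ determines $M$ and the pairs $(\kappa_m,a_m)$, up to order.

The *correlation graph* has the $L_1+L_2$ causes as vertices. Two distinct causes $c,e$ are joined if their frailties are correlated, that is, if $a_{mc}a_{me}>0$ for some $m$.

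**Definition 5.** A model is *identifiable within a class* if every equivalent model in the class has the same $\phi$, $H$ and $K$.

**Theorem 6.1.** *A Gamma factor model with free hazards is identifiable within the class of all Gamma factor models if and only if every connected component of its correlation graph contains causes of both individuals.*

*Proof.* Suppose that the graph condition holds, and take an equivalent Gamma factor model. Dividing (4) by (2) gives
$$G_j(H(s),K(t))=w_j(s)\,\tilde G_j(\tilde H(s),\tilde K(t)).\tag{12}$$
As $z_e=r\to\infty$ with the other coordinates fixed,
$$G_j-\lim_{r\to\infty}G_j=\frac{C_{je}}r+O(r^{-2}),\qquad C_{je}=\sum_{m:\,a_{me}>0}\frac{\kappa_ma_{mj}}{a_{me}}.\tag{13}$$
The constant $C_{je}$ does not depend on the fixed coordinates. It is positive when $j$ and $e$ are joined. When it is zero, $G_j$ does not depend on $z_e$.

Let $H$ be free on $U$. Call a cause $j$ of the first individual *settled* if $w_j$ is constant on $U$.

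*Step 1: a cause $j$ joined to a cause $e$ of the second individual is settled.* Fix $s$. By (12),
$$G_j(H(s),\cdot)\approx w_j(s)\tilde G_j(\tilde H(s),\cdot)$$
in the relation $\approx$ of the second individual. Apply Lemma 4.4 to that individual, with $R=\{e\}$ and a fixed base point. The two functions then agree at $y_e=r$ and $\tilde y_e=g_e(r)$, with the other coordinates fixed. Here $g_e(r)\to\infty$, and $g_e$ does not depend on $s$. Subtracting the limits and using (13), we find $\tilde C_{je}>0$ and
$$w_j(s)=\frac{C_{je}}{\tilde C_{je}}\lim_{r\to\infty}\frac{g_e(r)}r .$$
The right side does not depend on $s$.

*Step 2: a settled cause $e$ forms a class of $\sim$ by itself.* On $U$ we have $\tilde H_e=\lambda H_e+\mu$ with $\lambda>0$. So $\lambda x_e+\mu\approx\tilde x_e$. For $j\ne e$ we have $V_jx_e=0\neq V_ex_e$, and hence $j\not\sim e$.

*Step 3: a cause $j$ of the first individual joined to a settled cause $e$ is settled.* By Step 2, Lemma 4.4 applies with $R=\{e,j\}$ and any $s_0\in U$. It gives $f_e(r)=\lambda r+\mu$, and $p=\tilde p\circ f$ on $B_R$.

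Differentiate the logarithm of the last identity in $x_j$ at $x_j^0$, noting that $f_j'(x_j^0)=w_j(s_0)$. We obtain $G_j=w_j(s_0)\tilde G_j$ at $x_e=r$ and $\tilde x_e=\lambda r+\mu$, with the other coordinates fixed. By (13), $\tilde C_{je}>0$ and
$$w_j(s_0)=\lambda C_{je}/\tilde C_{je},$$
whatever the choice of $s_0$.

*Conclusion.* By the graph condition and Steps 1 and 3, every cause of the first individual is settled. The same holds for the second. By Step 2 all classes are singletons, so the proof of Theorem 4.1 gives (5). Each $f_i$ is analytic on $(0,\infty)$, affine on $H_i(U)$, and continuous at $0$ with $f_i(0)=0$. It is therefore linear. Since $EX_i=E\tilde X_i=1$, it is the identity. The same holds for each $g_j$, so the models coincide.

*Necessity.* Let a component $I$ contain only causes of the first individual. Then $X_I$ is independent of the other frailties. Put $\Lambda_i(s)=\int_0^sh_iG_i(H,0)$ for $i\in I$. For any $\kappa>0$, replace $X_I$ by independent Gamma variables with mean one and shape $\kappa$, independent of the rest, and put
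$$\tilde H_i=\kappa(e^{\Lambda_i/\kappa}-1),\qquad i\in I.$$
In both models, the factor of the transform belonging to $I$ equals $\exp(-\sum_{i\in I}\Lambda_i)$ along the cumulative hazards, and $\tilde h_i\tilde G_i=\Lambda_i'=h_iG_i$. By Lemma 2.1(b), the models are equivalent for every $\kappa$. ∎

For causes joined directly to the other individual, unlimited follow-up can replace freeness.

**Theorem 6.2.** *Let $\tau_1=\tau_2=\infty$, and consider the class of Gamma factor models in which all cumulative baseline hazards are unbounded. If every cause is joined to a cause of the other individual, then $H$ and $K$ are identifiable within this class. If, in addition, the $H_i$ are algebraically independent and so are the $K_j$, then $\phi$ is identifiable as well.*

*Proof.* Let $b_m$ be the part of $a_m$ that loads on $Y$, and put
$$N_i(t)=\sum_{m:\,b_m\ne0}\frac{\kappa_ma_{mi}}{b_m\cdot K(t)}>0.$$
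For fixed $s$, the difference between $G_i(H(s),K(t))$ and its limit as $t\to\infty$ is $N_i(t)\{1+o(1)\}$. The same expansion holds in the competing model. By (12), $\tilde N_i>0$ and
$$w_i(s)=\lim_{t\to\infty}N_i(t)/\tilde N_i(t).$$
So $w_i$ is constant. Since $w_i(0+)=EX_i/E\tilde X_i=1$, we get $\tilde H=H$. Similarly $\tilde K=K$.

By (12) and its counterpart, each rational function $G_c-\tilde G_c$ now vanishes at all points $(H(s),K(t))$. Algebraic independence, used first in $x$ and then in $y$, makes its numerator zero. Hence $\phi=\tilde\phi$. ∎

**Corollary 6.3.** *For all baseline hazards and all $\tau_1,\tau_2>0$, Gamma factor models are identifiable within each of the following classes.*

*(i) All $X_i$ are equal, all $Y_j$ are equal, and $X_1,Y_1$ are correlated.*

*(ii) $L_1=L_2$, the pairs $(X_j,Y_j)$ are independent, and $X_j,Y_j$ are correlated for every $j$.*

*Proof.* With one cause per individual, the hazards are always free by Proposition 2.3(a). So Theorem 6.1 applies to every single-cause Gamma factor model with correlated frailties.

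(i) Ignoring the causes leaves such a model, with cumulative hazards $\sum_iH_i$ and $\sum_jK_j$. So these sums and the frailty distribution are identified. Then $w_i=1$ in (3), and similarly for the second individual.

(ii) Let $\psi_j$ be the transform of $(X_j,Y_j)$. By (3), (12) and their counterparts, both partial derivatives of $\log\psi_j(H_j(s),K_j(t))$ are the same in equivalent models. Integrating from $(0,0)$ shows that $\psi_j(H_j(s),K_j(t))$ is identified. This is the joint survival function of a single-cause model, so $\psi_j$, $H_j$ and $K_j$ are identified. ∎

Part (i) contains Theorems 4.1 and 5.1 of Ghosh et al. (2024a), and part (ii) contains their Theorems 6.1 and 7.1. It also repairs a step in their proofs, where the frailty variance is deduced from the marginal law of one individual. That law cannot determine the variance: any marginal survival function $S$ is reproduced with any Gamma variance $\sigma^2$ by the cumulative hazard $(S^{-\sigma^2}-1)/\sigma^2$.

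## 7. Concluding remarks

For generic hazards, the outcome of a relative identifies the dependence between competing causes, and separability is the only obstruction. No covariates, moments or long follow-up are needed. The baseline hazards themselves require a further restriction, such as specified frailty marginals or a Gamma factor structure.

The number of factors in Section 6 cannot be allowed to become a continuum. If $\nu$ is the arcsine law on $(0,1)$ and $b(r)=2(\sqrt{1+r}-1)$, a classical integral gives
$$\exp\Big\{-2\int\log(1+ax+(1-a)y)\,\nu(da)\Big\}=\Big(\frac{\sqrt{1+x}+\sqrt{1+y}}2\Big)^{-4}=\Big(1+\frac{b(x)+b(y)}4\Big)^{-4}.$$
So a shared Gamma model is equivalent to a model with a continuum of Gamma factors and different hazards.

Freeness is a sufficient condition on the hazards, while Proposition 3.3 shows that polynomial relations must in general be excluded. Theorem 5.1 closes the gap between these conditions for Weibull hazards with light tails. We have not closed it for all hazards. Finally, the proofs rely on analytic continuation and give no rates of estimation.
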